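# A Short Proof of the Optimality of the XMMSE Quadratic Minorizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—The XMMSE algorithm for weighted sum-rate maximization replaces the scalar rate $\log(1+|x|^2/y)$ by a quadratic lower bound. Yang and Zhao showed that this bound is the tightest among the first-order-consistent minorizers on $x\in\mathbb C$, $y>0$ that are affine in $y$ and have quadratic term $-a|x-\underline x|^2$. This paper gives a shorter, self-contained proof, covering both the lower bound on $a$ and its attainment. After a rescaling, the lower bound is read off at $x=0$. Attainment follows from one first derivative, bounded by a constant on an interval whose length is the reference rate. The proof evaluates no integral and uses no convexity lemma.**

***Index Terms*—Weighted sum-rate maximization, quadratic minorization, minorization–maximization, XMMSE, mean value theorem.**

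## I. Introduction

Weighted sum-rate (WSR) maximization is often carried out by minorization–maximization, in which each rate is replaced by a tractable lower bound that touches it at the current point. The weighted minimum mean-square error (WMMSE) algorithm [1], [2] is the standard example. Its bound is quadratic in the signal amplitude and affine in the interference power.

Several recent works tighten this bound. In [3], Yang and Zhao derived the XMMSE bound from an integral representation of the rate. In [4], Jiao et al. combined the concavity of $1/\log(1+1/s)$ with the quadratic transform of [5]. Khan [6] showed that the two constructions agree for a single stream, and found the largest interference-linear minorizer, which is not quadratic. Shao et al. [7] started from the integral representation and put the XMMSE bound in gradient form.

The optimality of XMMSE within its quadratic family was established by Yang and Zhao in [8]. Their Theorem 1 shows that no admissible quadratic coefficient is smaller than the XMMSE coefficient, and their Section III-A shows that this coefficient is itself admissible. The second half carries most of the work, which raises a question: *can the optimal bound be verified directly, without first constructing it?*

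We show that it can. The argument has three parts:

- **Normal form.** A rescaling reduces the theorem to the statement that a coefficient $c$ is admissible exactly when it is at least the reference rate $R$.
- **Necessity.** Setting the signal to zero gives $c\ge R$.
- **Sufficiency.** The mean value theorem on $[0,R]$ gives the converse.

The theorem belongs to [8], and only the proof is offered as new. Section III-C identifies the steps that are removed and the ideas that are inherited.

## II. Problem Formulation

For a signal amplitude $x\in\mathbb C$ and an interference-plus-noise power $y>0$, the rate in nats is

$$g(x,y)=\log\left(1+\frac{|x|^2}{y}\right).$$

Fix a reference point $(\underline x,\underline y)$ with $\underline y>0$, and put $\underline\gamma=|\underline x|^2/\underline y$. The family studied in [8] subtracts a square from the first-order expansion of $g$ at this point:

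$$
\begin{aligned}
Q_a(x,y)={}&\log(1+\underline\gamma)+\frac{2\,\mathrm{Re}\{\underline x^*(x-\underline x)\}}{\underline y+|\underline x|^2}\\
&-\frac{|\underline x|^2\,(y-\underline y)}{\underline y\,(\underline y+|\underline x|^2)}-a|x-\underline x|^2 .
\end{aligned}\tag{1}
$$

A coefficient $a\ge0$ is *admissible* if $Q_a(x,y)\le g(x,y)$ for all $x\in\mathbb C$ and $y>0$. The XMMSE and WMMSE coefficients are

$$
a_{\mathrm X}=\frac{1}{|\underline x|^2}\left(\log(1+\underline\gamma)-\frac{\underline\gamma}{1+\underline\gamma}\right),\qquad
a_{\mathrm W}=\frac1{\underline y}-\frac1{\underline y+|\underline x|^2},\tag{2}
$$

with $a_{\mathrm X}=0$ when $\underline x=0$. The problem is to determine all admissible coefficients.

## III. Optimality of the XMMSE Minorizer

### A. Normal Form via Rescaling

For $\underline x\ne0$, set

$$
u=\frac{x}{\underline x},\qquad v=\frac{y}{\underline y},\qquad R=\log(1+\underline\gamma),\qquad q=\frac{\underline\gamma}{1+\underline\gamma}=1-e^{-R}.
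$$

The two first-order terms of (1) sum to $q(2\,\mathrm{Re}\,u-1-v)$. Since $2\,\mathrm{Re}\,u-1=|u|^2-|u-1|^2$, we get

$$
Q_a=R+q\,(|u|^2-v)-c\,|u-1|^2,\qquad c=a|\underline x|^2+q.\tag{3}
$$

By (2), $a_{\mathrm X}=(R-q)/|\underline x|^2\ge0$. Hence $a\ge a_{\mathrm X}$ is the same as $c\ge R$.

### B. Characterization of the Admissible Coefficients

**Theorem 1** (Optimal quadratic coefficient [8])**.** *For every $\underline x\in\mathbb C$ and $\underline y>0$, a coefficient $a\ge0$ is admissible if and only if $a\ge a_{\mathrm X}$.*

*Proof.* If $\underline x=0$, then $Q_a=-a|x|^2\le0\le g$ for every $a\ge0$. Assume $\underline x\neq0$.

*Necessity.* At $x=0$ we have $g=0$ and $Q_a=R-c-qv$. Since $v>0$ is arbitrary, admissibility forces $c\ge R$.

*Sufficiency.* Fix $(x,y)$. For $t\ge0$ let

$$z(t)=e^{-t}v+(1-e^{-t})|u|^2>0.$$

Then $z'=|u|^2-z$, so

$$
(z-\log z)'=|u|^2+1-z-\frac{|u|^2}{z}=|u-1|^2-\frac{|u-z|^2}{z}\le|u-1|^2.\tag{4}
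$$

At the endpoints of $[0,R]$,

$$
z(R)-z(0)=q\,(|u|^2-v),\qquad \frac{z(R)}{z(0)}=\frac{1+\underline\gamma|u|^2/v}{1+\underline\gamma}=e^{\,g-R},
$$

because $\underline\gamma|u|^2/v=|x|^2/y$. The mean value theorem and (4) therefore give

$$
q\,(|u|^2-v)-(g-R)\le R\,|u-1|^2 .
$$

By (3), this yields $Q_a\le g$ whenever $c\ge R$. □

Pointwise optimality follows, including the comparison with WMMSE in [8, Corollary 2].

**Corollary 2.** *Every admissible $a$ satisfies $Q_a\le Q_{a_{\mathrm X}}\le g$ for all $x\in\mathbb C$ and $y>0$. This applies in particular to $a=a_{\mathrm W}$.*

*Proof.* By (1), $Q_{a_{\mathrm X}}-Q_a=(a-a_{\mathrm X})|x-\underline x|^2$, so Theorem 1 gives both inequalities. If $\underline x\ne0$, the choice $a=a_{\mathrm W}$ has $c=\underline\gamma\ge R$ and is thus admissible. If $\underline x=0$, then $a_{\mathrm W}=a_{\mathrm X}=0$. □

### C. Comparison with Earlier Proofs

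*Necessity:* The proof in [8] expands $Q_a$ along the sequence $(\underline x/n,\underline y/n)$ and computes the limits of both $Q_a$ and $g$. We keep its idea of testing near the origin, but stay on the line $x=0$, where $g$ vanishes and $Q_a$ is affine. This is a modest shortcut. The role of zero signal is also visible in [4, Proposition 1] and [6, Theorem 2]. The principle that a second point of contact certifies a sharp quadratic bound is known from the one-dimensional theory [9].

*Sufficiency:* The main saving is in this half. The earlier arguments follow two routes.

- The route of [8] represents $g$ as an integral over $\tau\in[0,1]$ and linearizes the integrand by joint convexity. It then integrates $(\underline y+\tau|\underline x|^2)^{-1}$, $(\underline y+\tau|\underline x|^2)^{-2}$ and $\tau(\underline y+\tau|\underline x|^2)^{-2}$, and regroups the result as $Q_{a_{\mathrm X}}$.
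- The route of [4] computes the second derivative of $1/\log(1+1/s)$ and determines its sign from the further inequality $(2s+1)\log(1+1/s)>2$. It then inverts a tangent bound and applies the quadratic transform. A comparison of coefficients identifies the result with XMMSE [6, Proposition 3].

Once $Q_a$ is written as (3), the single derivative (4) and two endpoint values replace either chain.

The discarded square is inherited from these arguments. With $\tau=(e^t-1)/\underline\gamma$, one has

$$z(t)=\frac{y+\tau|x|^2}{\underline y+\tau|\underline x|^2},$$

and $|u-z|^2/z$ is a positive multiple of the linearization error in [8], which is also the square behind the quadratic transform [5]. The function $z-\log z$ is, up to a constant, the classical Volterra Lyapunov function. What we add is to apply it to this ratio on the time scale $t$. The bound on the derivative is then constant, so nothing is left to integrate, and the logarithm in $a_{\mathrm X}$ enters as the length of the interval.

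## IV. Conclusion

We have given a short proof that, for the scalar rate and the family (1), the admissible coefficients form exactly the interval $[a_{\mathrm X},\infty)$. In the normal form (3), WMMSE takes $c$ to be the reference signal-to-interference-plus-noise ratio, and XMMSE takes $c$ to be the reference rate. One substitution shows that the latter value cannot be lowered, and one derivative shows that it suffices.
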